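# Robust Generalized Method of Moments: Minimax Error and Breakdown Point in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Method of Moments (GMM) estimates a parameter from moment conditions, which may outnumber the unknowns. Rohatgi and Syrgkanis gave an efficient GMM estimator for data with an $\epsilon$ fraction of adversarial outliers. With identification strength $\lambda$, Jacobian scale $L$ and noise level $\sigma$, it has error $O(\sigma L^{3/2}\sqrt\epsilon/\lambda^2)$ when $\epsilon\lesssim(\lambda/L)^4$. We give a deterministic polynomial-time estimator with error $10\sigma\sqrt{L\epsilon}/\lambda$ when $\epsilon\le(\lambda/L)^2/11$. Both orders are optimal, and as $\epsilon\to0$ the constant in the error tends to its optimal value, $2$. For affine moments, including over-identified ones, the estimator reaches the exact breakdown point $\lambda^2/(\lambda^2+L^2)$. For well-specified affine models with variance bounds, it attains the exact minimax error, to any additive accuracy, in every dimension and at every corruption level. A second algorithm removes the requirement that the Jacobian be nearly constant over the search region. We apply it to Gaussian instrumental variables logistic regression with a parameter of arbitrary norm.

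## 1 Introduction

Many parameters in econometrics and causal inference are defined by an equation
$$\mathbb E[g(X,w^*)]=0,\qquad w^*\in\mathbb R^d,\quad g(X,\cdot):\mathbb R^d\to\mathbb R^p,\quad p\ge d.$$
The standard example is instrumental variables (IV) regression, where $g=Z(Y-X^Tw)$. GMM [10] minimizes a norm of the sample average of $g$, so one bad record can move its output anywhere. We ask how many bad records an estimator can tolerate, how accurate it can be, and whether efficient computation costs anything in either respect.

**Robust statistics.** Efficient estimators with dimension-free error under adversarial corruption began with [5, 15]. For stochastic optimization, the Sever algorithm [6] alternates between optimizing and filtering gradients. Rohatgi and Syrgkanis [19] extended this approach to moment conditions, which need not be gradients. Their main result (Theorem 5.5) gives
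$$\|\hat w-w^*\|=O(\sigma L^{3/2}\sqrt\epsilon/\lambda^2)\qquad\text{if}\qquad \epsilon\le 9648^{-2}(\lambda/L)^4,$$
under deterministic assumptions on the clean samples. The ratio $L/\lambda$ is large when instruments are weak. Their assumptions also force the mean Jacobian to be nearly constant on the whole search region.

**Our contribution.** We work in the deterministic model of [19]. Its Lipschitz condition must be read in mean square, as it is in the proofs of [19] (see Remark 3.2). The upper bounds below hold up to an arbitrarily small additive error.

1. *Optimal error for general moments.* If $\epsilon\le(\lambda/L)^2/11$, we obtain error $10\sigma\sqrt{L\epsilon}/\lambda$. As $\epsilon\to0$, the error is $(2+o(1))\sigma\sqrt{L\epsilon}/\lambda$, and no estimator improves the constant $2$. The algorithm is deterministic and uses no critical-point oracle (Theorem 5.3 and Corollary 5.4).

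2. *Exact answers for affine moments.* Polynomial-time recovery is possible for every $\epsilon<\lambda^2/(\lambda^2+L^2)$, and recovery is impossible from that point on (Corollary 5.2). If the Jacobians and the noise have directional variances at most $V^2$ and $s^2$, and the clean moments average to zero at $w^*$, then the minimax error is exactly
$$\frac{s\sqrt\epsilon}{\lambda\sqrt{1-2\epsilon}-V\sqrt\epsilon}.$$
We attain it whenever the denominator is positive, for all $p\ge d$ (Theorems 3.3 and 5.1).

3. *No Lipschitz or stability condition.* A second algorithm has error of the optimal order whenever the clean equations admit approximate Newton steps. When $p=d$, it suffices that the mean Jacobian has least singular value at least $\lambda$ everywhere, and the algorithm then reaches the breakdown point as well (Theorem 6.4).

**Techniques and relation to [19].** The algorithm of [19] keeps one set of trusted samples and compares it with the clean set. Comparing two explanations of the data bounds the *diameter* of the set of plausible parameters, whereas the minimax error is its *radius*.

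We therefore work with a semidefinite relaxation of *distributions* over explanations. Draw an explanation, and then draw a sample that it declares clean. The squared canonical correlations between these two draws sum to at most $\epsilon/(1-\epsilon)$. This yields a sharp bound on the variance of the parameter under any such distribution, and concave maximization turns that bound into a contraction towards $w^*$.

One obstacle is that the Jacobian assumption bounds a biquadratic form, which we cannot check efficiently. Each explanation therefore carries one combination $u$ of the moments, which witnesses its distance from the current iterate. We impose the Jacobian bound only along $u$.

Relaxing over indicators of clean samples comes from the sum-of-squares approach to robust estimation [11, 14], and relaxed Chebyshev centers appear in [7]. Our second algorithm keeps the two spectral tests of [19]. It replaces their filter by an update based on the empirical likelihood objective [17, 18], in the manner of log-optimal investment [2].

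**Further related work.** Classical robust GMM theory concerns infinitesimal or shrinking neighborhoods of the model [13, 20]. Zhang and Singer [21] reweight per-sample gradients of the GMM objective. They prove a local error bound for $\epsilon<1/3$, under conditions on inlier stability and on the optimizer. For mean estimation, [3] obtains the optimal order of error up to the breakdown point $1/2$. Robust convex optimization is treated in [8].

For least squares with condition number $\kappa$, fast algorithms tolerate $\epsilon\lesssim1/\kappa$ under hypercontractivity or Gaussianity [1, 12]. Our lower bound shows that this threshold is unavailable in the GMM model. The preprint [22] concerns rates and inference for IV under adversarial contamination; we did not have access to its text and make no comparison with it.

## 2 Preliminaries

Norms are Euclidean or operator norms, and $B_R$ is the ball of radius $R$ about the origin. For $G\subseteq[n]$, the symbols $\mathbb E_G$ and $\operatorname{Var}_G$ refer to a uniformly random index in $G$. Throughout, $0<\epsilon<1/2$ and
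$$\delta=\frac{\epsilon}{1-\epsilon},\qquad \alpha=\sqrt{\frac{\delta}{1-\delta}}=\sqrt{\frac{\epsilon}{1-2\epsilon}}.$$

The input consists of $C^1$ functions $g_1,\dots,g_n:\mathbb R^d\to\mathbb R^p$, whose values and Jacobians we can evaluate. As in [19], the numerical parameters of the assumptions are known. Polynomial running times may depend polynomially on the bit length of these parameters and evaluations.

**Definition 2.1.** Let $W$ be closed and convex. A vector $h$ is *feasible* at $w\in W$ if $w+th\in W$ for some $t>0$. The point $w$ is *$\xi$-critical* for $f$ if $h^T\nabla f(w)\ge-\xi\|h\|$ for all feasible $h$. A *learner* is an oracle that returns such a point.

**Outline.** Section 3 gives the model and the lower bound. Section 4 describes the semidefinite step, and Section 5 iterates it to obtain the main results. Section 6 gives the second algorithm, and Section 7 treats IV regression. Proofs are in the appendices.

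## 3 Robust GMM Model

We use variances where [19] uses second moments. This weakens the assumption, since it places no upper bound on the mean Jacobian.

**Assumption 3.1.** There are a set $G\subseteq[n]$ with $|G|\ge(1-\epsilon)n$ and a point $w^*\in B_{R_0}$ such that the following hold for all unit $u\in\mathbb R^p$ and $v\in\mathbb R^d$.

- **Identification.** $\sigma_{\min}(\mathbb E_G\nabla g(w^*))\ge\lambda>0$.
- **Jacobian variance.** $\operatorname{Var}_G(u^T\nabla g(w^*)v)\le V^2$.
- **Noise variance.** $\operatorname{Var}_G(u^Tg(w^*))\le s^2$.
- **Specification error.** $\|\mathbb E_G\,g(w^*)\|\le\beta$.
- **Lipschitz Jacobian.** $\mathbb E_G\big(u^T(\nabla g(w)-\nabla g(w^*))v\big)^2\le L_g^2\|w-w^*\|^2$ for all $w\in B_{2R_0}$.

The *uncentered form* of the assumption replaces the second condition by $\mathbb E_G(u^T\nabla g(w^*)v)^2\le L^2$.

By the *RS model* we mean the model of [19]. This is the uncentered form with
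$$\mathbb E_G(u^Tg(w^*))^2\le\sigma^2L,\qquad \beta=\sigma\sqrt{L\epsilon},\qquad L_gR_0<\lambda/8.$$
The last inequality is called stability. The RS model implies $\lambda\le L$, and it implies Assumption 3.1 with $V=L$ and $s=\sigma\sqrt L$.

**Remark 3.2.** As printed, the Lipschitz condition in [19] concerns only $\mathbb E_G\nabla g$, but the proof of Lemma 3.2 there uses the mean-square version above. Some strengthening is necessary, because the printed conditions alone do not identify $w^*$ (Appendix A.2). One could instead keep the printed condition and require the bound $L$ throughout $B_{R_0}$. Section 6 covers that reading too.

The following lower bound holds regardless of running time (proof in Appendix A.1).

**Theorem 3.3.** Let $p\ge d\ge1$, and let $\epsilon n$ be an integer. Put
$$r_{\rm low}=\min\Big\{R_0,\ \frac{\alpha s+\beta}{\lambda-\alpha V}\Big\}\ \text{ if }\alpha V<\lambda,\qquad r_{\rm low}=R_0\ \text{ otherwise.}$$
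There is a single input of affine moments that satisfies Assumption 3.1 with two values of $w^*$ at distance $2r_{\rm low}$. Hence every estimator has expected error at least $r_{\rm low}$ for one of them.

## 4 The Recenter Algorithm

In this section the moments are affine. Given a current point $w_0$, write $g_i(w)=y_i+J_i(w-w_0)$. Define a gap $\gamma$ and a radius $r$ by
$$\gamma=1-\frac{\alpha V}{\lambda},\qquad r=\frac{\alpha s+(1+\alpha^2)\beta}{\lambda-\alpha V}.\tag{1}$$
Under the uncentered form, use instead
$$\gamma=1-\frac{L\sqrt\delta}{\lambda},\qquad r=\frac{s\sqrt\delta+\beta}{\lambda-L\sqrt\delta}.\tag{2}$$
We assume $\gamma>0$. Fix a tolerance $\tau>0$ and a bound $B\ge\|w_0-w^*\|+\tau$. We also assume that $V,s,\beta$ exceed valid values by a positive amount of polynomial bit length. This can be arranged with an arbitrarily small effect on $\gamma$ and $r$.

Consider a random index $\iota\in[n]$ and a jointly distributed random vector
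$$\zeta=(1,q,\Delta,u,\mu)\in\mathbb R\times\mathbb R^n\times\mathbb R^d\times\mathbb R^p\times\mathbb R^p.$$
Here $q$ stands for the uniform weights on the clean set, $\Delta$ for $w_0-w^*$, and $\mu$ for the mean noise. The vector $u$ stands for a solution of $(\mathbb E_GJ)^Tu=\Delta$. Put
$$x=J_\iota^Tu-\Delta,\qquad e=y_\iota-J_\iota\Delta-\mu,\qquad \pi_i=\Pr(\iota=i),\qquad \varrho^2=\mathbb E\|\Delta\|^2+\tau^2.$$
We impose the following constraints.

- **(P1)** $\sum_i\pi_i=1$, $\ \mathbb E[x\zeta^T]=0$, $\ \mathbb E[e\zeta^T]=0$, and $\mathbb E[(\mathbf 1\{\iota=i\}-q_i)\zeta]=0$ for all $i$.
- **(P2)** $\mathbb E q_i^2\le \pi_i/((1-\epsilon)n)$ for all $i$.
- **(P3)** $\mathbb E\|u\|^2\le\varrho^2/\lambda^2$, $\ \mathbb E\,ee^T\preceq s^2I$, $\ \mathbb E\|\mu\|^2\le\beta^2$, and $\mathbb E\|\Delta\|^2\le B^2$.
- **(P4)** $\mathbb E\,xx^T\preceq(V\varrho/\lambda)^2I$. Under the uncentered form, use instead $\mathbb E[J_\iota^Tuu^TJ_\iota]\preceq(L\varrho/\lambda)^2I$.

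Every expectation above is linear in the matrices $M_i=\mathbb E[\mathbf 1\{\iota=i\}\zeta\zeta^T]$. We take arbitrary positive semidefinite $M_1,\dots,M_n$ as the variables, and keep the expectation notation for these linear functions.

One more linear constraint is used only for numerical purposes. For $u\in\mathbb R^p$ and $q$ with $\sum_iq_i=1$, let $\zeta(q,u)$ be the vector with $\Delta=\sum_iq_iJ_i^Tu$ and $\mu=\sum_iq_i(y_i-J_i\Delta)$. Let $S$ be the span of all these vectors.

- **(P5)** The range of each $M_i$ lies in $S$.

> **Algorithm 1: Recenter$(w_0)$**
> 1. Maximize the concave function $\Phi=\frac\gamma2\,\mathbb E\|\Delta\|^2-\|\mathbb E\Delta\|^2$ subject to (P1)–(P5).
> 2. Let $z$ be within $\tau$ of the value $z^\star$ of $\mathbb E\Delta$ at a maximizer. Return $w_0-z$.

The true explanation is feasible, and the program is tractable (proof in Appendix B.1).

**Lemma 4.1.** There is a feasible point at which $\Delta$ is the constant $w_0-w^*$. The feasible points that come from actual distributions with all $\pi_i>0$ are dense in the feasible set. Recenter can be implemented in deterministic polynomial time.

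The next lemma is the main step. It says that no feasible distribution spreads $\Delta$ much more than $r$ about its mean (proof in Appendix B.2).

**Lemma 4.2.** Every feasible point satisfies $\Phi\le\gamma r^2/2+\tau^2$.

Comparing the maximizer with the true explanation gives a contraction (proof in Appendix B.3).

**Lemma 4.3.** The output $w_1$ of Recenter$(w_0)$ satisfies
$$\|w_1-w^*\|\le\sqrt{(1-\gamma/2)\|w_0-w^*\|^2+\gamma r^2/2}+2\tau.$$

## 5 The Iterated-Recenter Algorithm

For affine moments we repeat the step, with a target accuracy $\eta>0$.

> **Algorithm 2: Iterated-Recenter**
> 1. Set $w\gets0$. If $r+\eta\ge R_0$, return $w$.
> 2. Set $\tau=\gamma\eta/16$ and $B=R_0+\eta$.
> 3. Repeat $w\gets$ Recenter$(w)$ for $\lceil(4/\gamma)\log(2R_0/\eta)\rceil$ rounds, and return $w$.

The results of this section are proved in Appendix C.

**Theorem 5.1.** Suppose that the moments are affine, Assumption 3.1 holds, and $\alpha V<\lambda$. For every $\eta>0$, Iterated-Recenter finds, in deterministic time $\operatorname{poly}(n,p,1/\gamma,\log(R_0/\eta))$, a point with
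$$\|\hat w-w^*\|\le\frac{\alpha s+(1+\alpha^2)\beta}{\lambda-\alpha V}+\eta.$$
Under the uncentered form with $L\sqrt\delta<\lambda$, the error is at most $r+\eta$, with $\gamma$ and $r$ as in (2).

Together with Theorem 3.3, this shows that the breakdown point under Assumption 3.1 is exactly $\lambda^2/(2\lambda^2+V^2)$. When $\beta=0$, the minimax error below that point is exactly $\min\{R_0,\alpha s/(\lambda-\alpha V)\}$. When $\beta>0$, the two bounds differ by a factor of at most $(1-\epsilon)/(1-2\epsilon)$.

**Corollary 5.2.** Consider affine moments in the RS model, and let $\epsilon^*=\lambda^2/(\lambda^2+L^2)$. If $\epsilon<\epsilon^*$, Iterated-Recenter has error at most $r_{\rm RS}+\eta$, where
$$r_{\rm RS}=\frac{\sigma\sqrt L\,(\sqrt\delta+\sqrt\epsilon)}{\lambda-L\sqrt\delta}.$$
Conversely, let $\epsilon n$ be an integer. If $\epsilon<\epsilon^*$ and $R_0\ge r_{\rm RS}$, every estimator has worst-case error at least
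$$\max\{(1-\sqrt\delta)\,r_{\rm RS},\ 2\sigma\sqrt{L\epsilon}/\lambda\}.$$
If $\epsilon\ge\epsilon^*$, every estimator has worst-case error at least $R_0$.

For nonlinear moments we apply Algorithm 2 to successive linearizations, as in the Gauss–Newton method.

**Theorem 5.3.** Suppose that Assumption 3.1 holds and $\alpha V<\lambda$. Take $\gamma,r$ from (1), and suppose that
$$k:=\frac{(5+5\alpha+3\alpha^2)L_g}{2(\lambda-\alpha V)}\quad\text{satisfies}\quad kR_0<1.$$
For every $\eta>0$, a deterministic algorithm running in time $\operatorname{poly}(n,p,1/\gamma,1/(1-kR_0),\log(R_0/\eta))$ returns $\hat w$ with
$$\|\hat w-w^*\|\le\min\Big\{\frac r{1-kR_0},\ \ r+\frac{kr^2}{(1-kR_0)^2}\Big\}+\eta.$$

**Corollary 5.4.** In the RS model with $\epsilon\le\lambda^2/(11L^2)$, a deterministic algorithm running in time $\operatorname{poly}(n,p,\log(R_0/\eta))$ achieves
$$\|\hat w-w^*\|\le10\,\sigma\sqrt{L\epsilon}/\lambda+\eta.$$
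As $\epsilon\to0$ with the other parameters fixed, the factor $10$ can be replaced by $2+O(\sqrt\epsilon)$.

Affine moments belong to the RS model, so Corollary 5.2 shows that this error and the order of this corruption threshold are optimal.

## 6 The Reweighted-GMM Algorithm

We now drop the Lipschitz and stability conditions. In their place we ask that the clean equations admit inexact Newton steps, in the sense of [4].

**Assumption 6.1.** There are a known closed convex set $W$, a point $w^*\in W$, and a set $G$ with $|G|\ge(1-\epsilon)n$, such that $\mathbb E_G\,g(w^*)g(w^*)^T\preceq s^2I$ and $\|\mathbb E_G\,g(w^*)\|\le\beta$. Write
$$D(w)=\mathbb E_G[g(w)-g(w^*)],\qquad \bar J(w)=\mathbb E_G\nabla g(w).$$
For every $w\in W$:

- **(a)** $\mathbb E_G(u^T\nabla g(w)v)^2\le L^2$ for all unit $u,v$.
- **(b)** $\|D(w)\|\ge\lambda\|w-w^*\|$.
- **(c)** Some $h$ feasible at $w$ has $\|h\|\le\|D(w)\|/\lambda$ and $\|D(w)+\bar J(w)h\|\le\vartheta\|D(w)\|$.

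Under either reading in Remark 3.2, the assumptions of [19] imply this one on $W=B_{R_0}$. The parameters become $7\lambda/8$, $5L/4$ and $\vartheta=3/7$ (Appendix D.4).

The algorithm maintains positive numbers $\omega_i$ and weights $q_i=1/(n\omega_i)$. Its parameters are a slack $\nu\in(0,1)$, an accuracy $\eta>0$ and a target radius $\hat r$.

> **Algorithm 3: Reweighted-GMM.** Start with $\omega_i=1$ for all $i$, and repeat:
> 1. If $\sum_iq_i>1+\nu$, set $t_i=1$ for all $i$ and go to step 5.
> 2. Obtain a $2\nu\eta\lambda$-critical point $w\in W$ of $\|\sum_iq_ig_i(\cdot)\|^2$. Put $\hat g=\sum_iq_ig_i(w)$.
> 3. If $\hat g\ne0$, put $u=\hat g/\|\hat g\|$ and $t_i=(u^T\nabla g_i(w)v)^2/L^2$, where the unit vector $v$ maximizes $\sum_iq_it_i$. If this sum exceeds $1+\nu$, go to step 5.
> 4. Let $v'$ be a top unit eigenvector of $\sum_iq_ig_i(w)g_i(w)^T$, and write its eigenvalue as $(1+\nu)M^2$ with $M\ge0$. If $M\le s+L\hat r$, **return** $w$. Otherwise set $t_i=(v'^Tg_i(w))^2/M^2$.
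> 5. Scale $t$ down so that $\sum_iq_it_i=1+\nu$. If some $t_i>n$, delete sample $i$ and restart on the remaining samples. Otherwise set $\omega\gets(1-\frac\nu{8n})\omega+\frac\nu{8n}t$.

Call a nonnegative vector $t$ *valid* if $\mathbb E_G\,t\le1$. Validity of $\omega$ controls the $\chi^2$ distance between the clean weights and $q$. The results of this section are proved in Appendix D.

**Lemma 6.2.** If $\omega$ is valid and $\sum_iq_i\le1+\nu$, then for any vectors $f_1,\dots,f_n$,
$$\Big\|\sum_iq_if_i-\mathbb E_Gf\Big\|^2\le(\delta+\nu)\Big\|\sum_iq_if_if_i^T\Big\|.$$

**Lemma 6.3.** Algorithm 3 stops after $O(\nu^{-2}n^2\log n)$ rounds.

**Theorem 6.4.** Suppose that Assumption 6.1 holds. Put $\chi=\sqrt{(1+\nu)(\delta+\nu)}$ and $a=\vartheta+\nu+\chi L/\lambda$, and suppose that $a<1$. Let $c=\sqrt{1-a^2}$. If $c\lambda>\chi L$, then Algorithm 3 with
$$\hat r=\frac{\chi s+\beta+\eta}{c\lambda-\chi L}$$
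returns a point within $\hat r$ of $w^*$. It uses $O(\nu^{-2}n^2\log n)$ learner calls and eigenvector computations.

If $p=d$, $W=\mathbb R^d$, and $\sigma_{\min}(\bar J(w))\ge\lambda$ for all $w$, then (b) and (c) hold automatically with $\vartheta=0$, and the statement holds with $c=1$.

For fixed $\vartheta<1$, taking $\nu=\epsilon$ gives error $O((s\sqrt\epsilon+\beta+\eta)/\lambda)$ whenever $\epsilon$ is below a constant multiple of $\lambda^2/L^2$. In the square case, a small enough $\nu$ handles every $\epsilon<\lambda^2/(\lambda^2+L^2)$, with no bound on $\|w^*\|$. This threshold is optimal by the instance used for Corollary 5.2.

## 7 Applications

**Robust IV linear regression.** The moments $Z_i(Y_i-X_i^Tw)$ are affine, so Theorem 5.1 applies with any number of instruments.

The parameters of Assumption 3.1 describe the samples that survive corruption, and our exact optimality statements refer to those parameters. They are easily obtained from the original sample. Suppose that the full clean sample has parameters $(\lambda,V,s,\beta)$. By Cauchy–Schwarz, discarding an $\epsilon$ fraction moves a scalar mean by at most $\sqrt\delta$ standard deviations. It multiplies a variance by at most $1/(1-\epsilon)$. Every $\epsilon$-corruption therefore satisfies Assumption 3.1 with parameters
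$$\big(\lambda-V\sqrt\delta,\ \ V/\sqrt{1-\epsilon},\ \ s/\sqrt{1-\epsilon},\ \ \beta+s\sqrt\delta\big),$$
provided the first is positive.

**Robust IV logistic regression.** The guarantee in [19] requires $\|w^*\|$ to be below a small threshold, however small $\epsilon$ is. For Gaussian designs, Theorem 6.4 removes this restriction (proof in Appendix E). Let $F(t)=1/(1+e^{-t})$.

**Theorem 7.1.** There are absolute constants $c_0,C>0$ such that the following holds. Let $(Z,X)$ be jointly Gaussian with $Z\sim N(0,I_p)$, $X\sim N(0,I_d)$ and $\sigma_{\min}(\mathbb EZX^T)\ge\lambda_0$. Let $Y=F(X^Tw^*)+\xi$, where $\mathbb E[Z\xi]=0$, $|\xi|\le1$, and $\|w^*\|\le R_0$ for some $R_0\ge1$. Suppose that
$$\epsilon\le c_0\lambda_0^2/R_0^6,\qquad n\ge Cp^4\epsilon^{-1}\log(1/\epsilon).$$
Then, with probability at least $0.95$ over $n$ independent samples, a $\operatorname{poly}(n)$-time algorithm given any $\epsilon$-corruption of them returns $\hat w$ with $\|\hat w-w^*\|\le CR_0^3\sqrt\epsilon/\lambda_0$.

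We have not optimized this sample size or any of the running times.

## A Omitted proofs from Section 3

Split $[n]$ into sets $A_0,A_+,A_-$ of sizes $(1-2\epsilon)n,\ \epsilon n,\ \epsilon n$. Let $G_\pm=A_0\cup A_\pm$. Within $G_\pm$, the two parts have masses $1-\delta$ and $\delta$.

### A.1 Proof of Theorem 3.3

A variable on $G_\pm$ that equals $m+\alpha b$ on $A_0$ and $m-b/\alpha$ on $A_\pm$ has mean $m$ and variance $b^2$.

Let $V'=\min\{V,\lambda/\alpha\}$. By the definition of $r_{\rm low}$, there is $t\in[0,1]$ with $(\lambda-\alpha V')r_{\rm low}=t(\alpha s+\beta)$. For scalar $w$, define
$$h_i(w)=\begin{cases}(\lambda-\alpha V')\,w,& i\in A_0,\\ (\lambda+V'/\alpha)(w\mp r_{\rm low})\pm t(\beta-s/\alpha),& i\in A_\pm.\end{cases}$$
On $G_\pm$, the slopes have mean $\lambda$ and variance $V'^2$. The values at $\pm r_{\rm low}$ have mean $\pm t\beta$ and variance $t^2s^2$.

Set $g_i(w)=(h_i(w_1),\lambda w_2,\dots,\lambda w_d,0,\dots,0)$. Then Assumption 3.1 holds with $G=G_\pm$ and $w^*=(\pm r_{\rm low},0,\dots,0)$, for both signs. The error bound follows from the triangle inequality. ∎

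### A.2 The example for Remark 3.2

Take $p=d=1$. Let $h$ be a smooth function that equals $w\mp R_0$ near $\pm R_0$. Put $g_i=h$ on $A_0$, and
$$g_i(w)=\delta^{-1}\big(w\mp R_0-(1-\delta)h(w)\big)\quad\text{on }A_\pm.$$
Then $\mathbb E_{G_\pm}g(w)=w\mp R_0$ for all $w$, and every $g_i$ with $i\in G_\pm$ equals $w\mp R_0$ near $\pm R_0$. So both $w^*=R_0$ and $w^*=-R_0$ satisfy the printed assumption of [19], with $\lambda=L=1$, $L_g=0$ and any $\sigma$.

## B Omitted proofs from Section 4

We use the following fact twice. Along the segment from a maximizer to another feasible point, $\Phi$ is a quadratic with nonpositive initial slope and leading coefficient $-\|\mathbb E\Delta-z^\star\|^2$. Hence every feasible point satisfies
$$\|\mathbb E\Delta-z^\star\|^2\le\Phi_{\max}-\Phi.\tag{3}$$

### B.1 Proof of Lemma 4.1

**The true point.** Let $\bar J=\mathbb E_GJ$. Take $\iota$ uniform on $G$, and let $\zeta$ be constant, with
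$$q=\mathbf 1_G/|G|,\quad\Delta=w_0-w^*,\quad u=\bar J(\bar J^T\bar J)^{-1}\Delta,\quad\mu=\mathbb E_G\,g(w^*).$$
Then $\bar J^Tu=\Delta$ and $\|u\|\le\|\Delta\|/\lambda$. Also $x=(J_\iota-\bar J)^Tu$ and $e=g_\iota(w^*)-\mu$, and both have mean zero. Assumption 3.1 now gives (P1)–(P5). Call this point $M^{\rm true}$. By our conventions on $\tau,B,V,s,\beta$, it satisfies (P3) and (P4) with slack at least $2^{-\mathrm{poly}}$.

**An interior point.** Let $q'$ be uniform on the probability simplex, and put $q=(1-\frac\epsilon n)\frac1n\mathbf 1+\frac\epsilon nq'$. Let $u$ be independent and uniform on $[-1,1]^p$. Set $\zeta=\zeta(q,u)$, and draw $\iota$ from $q$.

The resulting matrices $M_i^\circ$ satisfy (P1) and (P5). They satisfy (P2) with slack at least $\epsilon^2/n^2$, because $0\le q_i\le(1+\epsilon)/n$ and $\mathbb Eq_i=\pi_i=1/n$. Their entries are integrals of polynomials of constant degree over a simplex times a cube, so they are rational and computable in polynomial time.

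If $b^TM_i^\circ b=0$, then the polynomial $b^T\zeta(q,u)$ vanishes on a relatively open subset of $\{\sum_j q_j=1\}\times\mathbb R^p$, and so on all of it. Thus $M_i^\circ$ has range exactly $S$, which also lets us compute $S$. Being rational of polynomial bit length, it has least nonzero eigenvalue at least $2^{-\mathrm{poly}}$.

It follows that, for some $t=2^{-\mathrm{poly}}$, the point $(1-t)M^{\rm true}+tM^\circ$ is the center of a feasible ball of radius $2^{-\mathrm{poly}}$ in the affine space defined by (P1) and (P5).

**Density.** Mixing any feasible point with an arbitrarily small multiple of this center makes every $\pi_i$ positive. Such a point comes from a distribution: draw $\iota$ from $\pi$, and given $\iota=i$, draw $\zeta$ from the possibly degenerate Gaussian with first coordinate $1$ and second moment matrix $M_i/\pi_i$.

**Computation.** By (P2) and (P3), the feasible set is compact and lies in a ball of radius $2^{\mathrm{poly}}$. It has a polynomial-time separation oracle and the inner ball found above. The ellipsoid method [9] therefore finds a feasible point with $\Phi\ge\Phi_{\max}-\tau^2/4$ in polynomial time. By (3), its $\mathbb E\Delta$ is within $\tau/2$ of $z^\star$. We round this vector to a fixed grid with error at most $\tau/2$, so that bit lengths do not grow across calls. ∎

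### B.2 Proof of Lemma 4.2

By density and continuity, we may work with an actual distribution with all $\pi_i>0$. Let $\mathcal B\subseteq L^2$ be the span of the coordinates of $\zeta$, and let $\Pi$ be the orthogonal projection onto $\mathcal B$. Let $P=\mathbb E[\,\cdot\mid\iota]$, applied to vectors coordinatewise. By (P1), the coordinates of $x$ and $e$ are orthogonal to $\mathcal B$, and $\Pi\mathbf 1\{\iota=i\}=q_i$.

**Step 1: canonical correlations.** The operator $\Pi P$ on $\mathcal B$ is self-adjoint, has spectrum in $[0,1]$, and fixes constants. Choose an orthonormal eigenbasis $\phi_0=1,\phi_1,\dots$, with eigenvalues $\theta_0=1,\theta_1,\dots$. Then
$$\mathbb E[\phi_jP\phi_l]=\theta_j\mathbf 1\{j=l\},\qquad\mathbb E(P\phi_j)^2=\theta_j,\qquad\mathbb E(P\phi_j-\theta_j\phi_j)^2=\theta_j(1-\theta_j).$$
By Parseval's identity and (P2),
$$\sum_{j\ge0}\theta_j=\sum_j\sum_i\frac{(\mathbb E[\phi_j\mathbf 1\{\iota=i\}])^2}{\pi_i}=\sum_i\frac{\mathbb Eq_i^2}{\pi_i}\le\frac1{1-\epsilon}=1+\delta.$$
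Let $\theta=\max_{j\ge1}\theta_j$, with $\theta=0$ if there is no such $j$. We obtain
$$\theta\le\sum_{j\ge1}\theta_j\le\delta<1,\qquad\sum_{j\ge1}\theta_j(1-\theta_j)\le\delta-\theta^2.\tag{4}$$

Suppose that a random vector $f$ has coordinates orthogonal to $\mathcal B$, and that $\mathbb Eff^T\preceq b^2I$. For deterministic vectors $a_j$, Cauchy–Schwarz gives
$$\Big|\mathbb E\Big[f^TP\sum_ja_j\phi_j\Big]\Big|=\Big|\sum_j\mathbb E\big[(a_j^Tf)(P\phi_j-\theta_j\phi_j)\big]\Big|\le b\sum_{j\ge1}\sqrt{\theta_j(1-\theta_j)}\,\|a_j\|.\tag{5}$$

Expand $\Delta=\sum_j\Delta_j\phi_j$ and $u=\sum_ju_j\phi_j$. Then $\Delta_0=\mathbb E\Delta$, and we put
$$T=\sum_{j\ge1}\|\Delta_j\|^2=\varrho^2-\tau^2-\|\mathbb E\Delta\|^2.$$

**Step 2: all explanations share the same data.** The vector $y_\iota=J_\iota\Delta+\mu+e$ is a function of $\iota$, so $\mathbb E[(u-Pu)^Ty_\iota]=0$. Since $J_\iota$ is also a function of $\iota$,
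$$\mathbb E[(u-Pu)^TJ_\iota\Delta]=\mathbb E[u^TJ_\iota\Delta]-\mathbb E[(Pu)^TJ_\iota P\Delta]=\mathbb E[u^TJ_\iota(\Delta-P\Delta)].$$
Using $\mathbb E[u^Te]=0$, we conclude that
$$Q:=\mathbb E[(J_\iota^Tu)^T(\Delta-P\Delta)]=\mathbb E[e^TPu]-\mathbb E[\mu^T(u-Pu)].$$
Bound the first term on the right by (5) and (4), and the second by Cauchy–Schwarz. Since $\sum_j\|u_j\|^2=\mathbb E\|u\|^2\le\varrho^2/\lambda^2$, this gives
$$Q\le\frac\varrho\lambda\Big(s\sqrt{\delta-\theta^2}+\beta\Big).\tag{6}$$

**Step 3: bounding the variance.** We show that
$$T\le(1-\gamma)\varrho^2+\gamma r\varrho.\tag{7}$$
We may assume $T>0$.

First consider the centered form. Put
$$\mathcal E=\mathbb E[\Delta^T(\Delta-P\Delta)]=\sum_{j\ge1}(1-\theta_j)\|\Delta_j\|^2\ge(1-\theta)T>0.$$
Since $J_\iota^Tu=\Delta+x$ and $\mathbb E[x^T\Delta]=0$, we have $Q=\mathcal E-\mathbb E[x^TP\Delta]$. By (P4), (5), Cauchy–Schwarz and (4),
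$$Q\ge\mathcal E-\frac{V\varrho}\lambda\sqrt{\delta\mathcal E}.$$
Combine this with (6), multiply by $T/\mathcal E$, and use $T/\mathcal E\le1/(1-\theta)$:
$$T\le\frac\varrho\lambda\left(V\sqrt{\frac{\delta T}{1-\theta}}+\frac{s\sqrt{\delta-\theta^2}+\beta}{1-\theta}\right).$$
Now $T\le\varrho^2$, $\ \delta/(1-\theta)\le\alpha^2$, and $1/(1-\theta)\le1+\alpha^2$. Moreover, the identity
$$\delta(1-\theta)^2-(1-\delta)(\delta-\theta^2)=(\delta-\theta)^2$$
shows that $\sqrt{\delta-\theta^2}/(1-\theta)\le\alpha$. Hence $\lambda T\le\alpha V\varrho^2+(\alpha s+(1+\alpha^2)\beta)\varrho$. This is (7) for the parameters (1).

Now consider the uncentered form. By (P1), $\mathbb E[(J_\iota^Tu)^T\Delta]=\mathbb E\|\Delta\|^2$ and $\mathbb E[J_\iota^Tu]=\Delta_0$. Therefore
$$Q=T-\sum_{j\ge1}\mathbb E\big[(\Delta_j^TJ_\iota^Tu)P\phi_j\big]\ge T-\frac{L\varrho}\lambda\sum_{j\ge1}\sqrt{\theta_j}\,\|\Delta_j\|\ge T-\frac{L\sqrt\delta}\lambda\varrho^2.$$
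With (6), this gives (7) for the parameters (2).

**Step 4: conclusion.** By (7) and $r\varrho\le(r^2+\varrho^2)/2$,
$$\|\mathbb E\Delta\|^2+\tau^2=\varrho^2-T\ge\gamma(\varrho^2-r\varrho)\ge\frac\gamma2\big(\mathbb E\|\Delta\|^2-r^2\big).$$
This is the claim. The left side is nonnegative, so the inequality remains true if $\gamma$ is decreased with $r$ fixed. An implementation may therefore use any rational number in $[\gamma/2,\gamma]$ in place of $\gamma$. ∎

### B.3 Proof of Lemma 4.3

Let $\Delta^*=w_0-w^*$. At $M^{\rm true}$ we have $\Phi=-(1-\gamma/2)\|\Delta^*\|^2$. By (3) and Lemma 4.2,
$$\|\Delta^*-z^\star\|^2\le(1-\gamma/2)\|\Delta^*\|^2+\gamma r^2/2+\tau^2.$$
The lemma follows because $w_1-w^*=\Delta^*-z$ and $\|z-z^\star\|\le\tau$. ∎

## C Omitted proofs from Section 5

### C.1 Proof of Theorem 5.1

The enlargement of $V,s,\beta$ required in Section 4 can be chosen to increase $r$ by at most $\eta/2$ and to decrease $\gamma$ by at most half. After halving $\eta$, we may assume it has been made. The case $r+\eta\ge R_0$ is immediate.

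The map $b\mapsto\sqrt{(1-\gamma/2)b^2+\gamma r^2/2}$ is increasing on $b\ge0$, fixes $r$, and is $(1-\gamma/4)$-Lipschitz. Let $b_t$ be the error after $t$ rounds. Lemma 4.3 gives
$$(b_{t+1}-r)_+\le(1-\gamma/4)(b_t-r)_++2\tau.$$
By induction, $b_t\le r+(1-\gamma/4)^t(R_0-r)+\eta/2$. In particular $b_t+\tau\le B$, as the next call requires. After the stated number of rounds, $b_t\le r+\eta$. Lemma 4.1 gives the running time. ∎

### C.2 Proof of Corollary 5.2

The condition $\epsilon<\epsilon^*$ is equivalent to $L\sqrt\delta<\lambda$, so the upper bound is Theorem 5.1 with (2).

For the lower bounds, use the instance of Appendix A.1 with
$$V=\sqrt{L^2-\lambda^2},\qquad s=\sigma\sqrt{L(1-\epsilon)},\qquad\beta=\sigma\sqrt{L\epsilon}.$$
It lies in the RS model, because $\mathbb E_G\|Jv\|^2\le L^2$ for unit $v$ and $s^2+\beta^2=\sigma^2L$. The inequality $\alpha V\ge\lambda$ is equivalent to $\epsilon\ge\epsilon^*$, which proves the last claim.

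Suppose $\epsilon<\epsilon^*$. Since $\alpha\sqrt{1-\epsilon}\ge\sqrt\delta$, we have $\alpha s+\beta\ge\sigma\sqrt L(\sqrt\delta+\sqrt\epsilon)$. This gives the lower bound $2\sigma\sqrt{L\epsilon}/\lambda$. Next, $\lambda^2-\alpha^2V^2=(\lambda^2-\delta L^2)/(1-\delta)$. Using $L\le\lambda+V$ and $\sqrt\delta\le\alpha$, we get
$$\frac{\lambda-\alpha V}{\lambda-L\sqrt\delta}=\frac{\lambda+L\sqrt\delta}{(1-\delta)(\lambda+\alpha V)}\le\frac{1+\sqrt\delta}{1-\delta}=\frac1{1-\sqrt\delta}.$$
This gives the lower bound $(1-\sqrt\delta)r_{\rm RS}$. ∎

### C.3 Proof of Theorem 5.3

**One linearization.** Suppose $\|w_t-w^*\|\le R\le R_0$. Then the segment from $w^*$ to $w_t$ lies in $B_{2R_0}$. Let $\tilde g_i(w)=g_i(w_t)+\nabla g_i(w_t)(w-w_t)$. With $\Delta=w_t-w^*$,
$$\tilde g_i(w^*)-g_i(w^*)=\int_0^1\big(\nabla g_i(w^*+b\Delta)-\nabla g_i(w_t)\big)\Delta\,db.$$
Compare both Jacobians with $\nabla g_i(w^*)$ and apply Minkowski's inequality. In every unit direction, this remainder has root mean square at most $\frac32L_gR^2$ over $G$. So the affine moments $\tilde g_i$ satisfy Assumption 3.1, with the origin moved to $w_t$, radius $R$, and parameters
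$$\big(\lambda-L_gR,\ \ V+L_gR,\ \ s+\tfrac32L_gR^2,\ \ \beta+\tfrac32L_gR^2\big).$$
Their radius (1) is
$$\tilde r=\frac{\gamma\lambda r+\frac32(1+\alpha+\alpha^2)L_gR^2}{\gamma\lambda-(1+\alpha)L_gR}.$$
Since $(1+\alpha)L_g\le\frac25k\gamma\lambda$ and $kR<1$, the denominator is at least $\frac35\gamma\lambda$. Their gap is thus at least $\frac35\gamma$.

If $r+kR^2\le R$, then
$$(r+kR^2)\big(\gamma\lambda-(1+\alpha)L_gR\big)\ge\gamma\lambda r+\big(k\gamma\lambda-(1+\alpha)L_g\big)R^2.$$
The right side is the numerator of $\tilde r$, so $\tilde r\le r+kR^2$ in this case.

**Iteration.** Let $\eta'=(1-kR_0)\eta/6$, and start from $w_0=0$ with radius $R_0$. Put
$$R_{t+1}=\min\{R_t,\ r+kR_t^2+\eta'\}.$$
If $R_{t+1}<R_t$, obtain $w_{t+1}$ by applying Theorem 5.1, with accuracy $\eta'$, to the linearization at $w_t$. Otherwise put $w_{t+1}=w_t$. By the previous paragraph, $\|w_t-w^*\|\le R_t$ for all $t$.

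Let $\bar r=r/(1-kR_0)$. From $R_{t+1}\le r+\eta'+kR_0R_t$ we get
$$R_t\le\bar r+\eta/6+(kR_0)^tR_0.$$
Hence $R_t\le\bar r+\eta/3$ once $t\ge\log(6R_0/\eta)/(1-kR_0)$. For such $t$, either $R_t\le\bar r$, or $k(R_t^2-\bar r^2)\le2kR_0\cdot\eta/3\le2\eta/3$. In both cases $R_{t+1}\le r+k\bar r^2+\eta$. Also $R_{t+1}\le R_t\le\bar r+\eta$. Return $w_{t+1}$. ∎

### C.4 Proof of Corollary 5.4

Take $V=L$. Since $\epsilon\le1/11$, we have $\alpha^2\le11\epsilon/9\le\lambda^2/(9L^2)$. Thus $\alpha\le1/3$ and $\gamma\ge2/3$. It follows that $kR_0\le\frac72\cdot\frac18\cdot\frac32<\frac23$, and
$$r\le\frac32\Big(\frac{\sqrt{11}}3+\frac{10}9\Big)\frac{\sigma\sqrt{L\epsilon}}\lambda\le\frac{10}3\cdot\frac{\sigma\sqrt{L\epsilon}}\lambda.$$
The first bound in Theorem 5.3 gives the factor $10$. As $\epsilon\to0$, we have $r=(2+O(\sqrt\epsilon))\sigma\sqrt{L\epsilon}/\lambda$, and the second bound adds only $O(r^2)$. ∎

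## D Omitted proofs from Section 6

### D.1 Proof of Lemma 6.2

Let $q^*=\mathbf 1_G/|G|$. Then
$$\sum_i\frac{(q_i^*-q_i)^2}{q_i}=\frac n{|G|}\,\mathbb E_G\,\omega-2+\sum_iq_i\le\delta+\nu.$$
For any unit $v$, Cauchy–Schwarz gives $\big(\sum_i(q_i-q_i^*)v^Tf_i\big)^2\le(\delta+\nu)\sum_iq_i(v^Tf_i)^2$. ∎

### D.2 Proof of Lemma 6.3

Between restarts, the potential $\frac1n\sum_i\log\omega_i$ starts at $0$ and never exceeds $\log n$.

In an update, the numbers $b_i=t_i/\omega_i$ are nonnegative and have average $1+\nu$. So the average of $(b_i-1)^2$ is at most $n(1+\nu)^2\le4n$. The update multiplies $\omega_i$ by $1+\frac\nu{8n}(b_i-1)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the potential rises by at least
$$\frac\nu{8n}\cdot\nu-\Big(\frac\nu{8n}\Big)^2\cdot4n=\frac{\nu^2}{16n}.$$
There are at most $n$ restarts, and the lemma follows. ∎

### D.3 Proof of Theorem 6.4

We show by induction that every vector $t$ passed to step 5 is valid. Scaling down and taking convex combinations preserve validity, so $\omega$ then stays valid. A valid $t$ has $t_i\le|G|\le n$ on $G$, so only samples outside $G$ are deleted. In particular, $|G|\ge(1-\epsilon)n$ continues to hold for the current number of samples $n$.

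The vector from step 1 is valid, and the vector from step 3 is valid by (a). Suppose that step 4 is reached. Write $D=D(w)$, $\bar J=\bar J(w)$ and $\hat J=\sum_iq_i\nabla g_i(w)$. Lemma 6.2 gives
$$\|\hat g-D\|\le\chi M+\beta,\qquad\text{and}\qquad\|(\hat J-\bar J)^Tu\|\le\chi L\ \text{ if }\hat g\neq0.\tag{8}$$
We claim that
$$c\,\|D\|\le\chi M+\beta+\eta.\tag{9}$$
If $\|\hat g\|\le\eta$, this follows from (8). Otherwise, the objective has gradient $2\|\hat g\|\hat J^Tu$, so criticality gives $u^T\hat Jh\ge-\nu\lambda\|h\|$ for every feasible $h$. Taking $h$ from (c) and using (8),
$$u^TD=u^T(D+\bar Jh)-u^T\bar Jh\le\vartheta\|D\|+(\nu\lambda+\chi L)\|h\|\le a\|D\|.$$
Therefore
$$\|\hat g-D\|^2\ge\|\hat g\|^2-2a\|\hat g\|\|D\|+\|D\|^2\ge(1-a^2)\|D\|^2,$$
and (9) follows from (8).

Define $R\ge\hat r$ by $s+LR=\max\{M,\ s+L\hat r\}$. By (b), (9) and the definition of $\hat r$,
$$c\lambda\|w-w^*\|\le\chi s+\beta+\eta+\chi LR=(c\lambda-\chi L)\hat r+\chi LR\le c\lambda R.$$
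If the algorithm returns, then $R=\hat r$, and this is the claimed error bound. Otherwise $M=s+LR$. Integrating (a) along the segment from $w^*$ to $w$ gives
$$\big(\mathbb E_G(v'^Tg(w))^2\big)^{1/2}\le s+L\|w-w^*\|\le M.$$
So the vector from step 4 is valid, which completes the induction. Lemma 6.3 bounds the number of rounds.

**The square case.** Hadamard's theorem (see [16]) states that a $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\mathbb R^d$. Thus $D$ has a $(1/\lambda)$-Lipschitz inverse, which gives (b). The choice $h=-\bar J^{-1}D$ gives (c) with $\vartheta=0$.

If $\|\hat g\|>\eta$ at step 4, unconstrained criticality gives $\|\hat J^Tu\|\le\nu\lambda$. Then (8) gives $\|\bar J^Tu\|\le a\lambda<\lambda$, a contradiction. Hence $\|\hat g\|\le\eta$, and (9) holds with $c=1$. The rest of the argument is unchanged. ∎

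### D.4 The assumptions of [19] imply Assumption 6.1

Let $w\in B_{R_0}$ and $\Delta=w-w^*$. Stability gives $L_g\|\Delta\|\le\lambda/4$. The Lipschitz condition on the mean Jacobian then gives
$$\|D(w)-\bar J(w^*)\Delta\|\le\tfrac18\lambda\|\Delta\|,\qquad\|D(w)-\bar J(w)\Delta\|\le\tfrac38\lambda\|\Delta\|.$$
The first inequality gives (b) with $7\lambda/8$. The second gives (c) with $h=-\Delta$ and $\vartheta=3/7$. Under the mean-square reading, (a) holds with $L+\lambda/4\le5L/4$. Under the other reading, (a) is assumed.

## E Proof of Theorem 7.1

We verify Assumption 6.1 for $g(w)=Z(Y-F(X^Tw))$ on $W=B_{R_0}$.

**The population problem.** Let $A=\mathbb EZX^T$, so that $\mathbb E[Z\mid X]=AX$. Let $N$ be a standard normal variable, and put
$$m(w)=\mathbb E[XF(X^Tw)],\qquad H(w)=\nabla m(w)=\mathbb E[F'(X^Tw)XX^T].$$
By rotational symmetry, $m(w)=\psi(\|w\|)\,w/\|w\|$, where $\psi(t)=\mathbb E[NF(tN)]$ is strictly increasing and $\psi(0)=0$.

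The matrix $H(w)$ has eigenvalue $\mathbb E[N^2F'(\|w\|N)]$ along $w$, and eigenvalue $\mathbb EF'(\|w\|N)$ on $w^\perp$. Restricting to $|N|\le1/R_0$ shows that both are at least $c_1/R_0^3$ on $W$, for an absolute constant $c_1>0$. Put $\lambda=c_1\lambda_0/(2R_0^3)$.

The population analogues of $\bar J$ and $D$ are
$$J_0(w)=-AH(w),\qquad D_0(w)=-A(m(w)-m(w^*)).$$
Thus $\sigma_{\min}(J_0(w))\ge2\lambda$. Averaging $H$ along the segment from $w^*$ to $w$ also gives $\|D_0(w)\|\ge2\lambda\|w-w^*\|$.

The vector $h=-H(w)^{-1}(m(w)-m(w^*))$ satisfies $J_0h=-D_0$, so $\|h\|\le\|D_0\|/(2\lambda)$. It is feasible at $w$. Only the case $\|w\|=R_0$ with $w\ne w^*$ needs checking. There $w^Tm(w)=R_0\psi(R_0)>w^Tm(w^*)$, and $w$ is an eigenvector of $H(w)$, so $w^Th<0$.

**The clean sample.** For the stated $n$, the following hold together with probability at least $0.95$.

1. $\frac1n\sum_i(u^TZ_i)^2(v^TX_i)^2\le4$ for all unit $u,v$, and $\frac1n\sum_iZ_iZ_i^T\preceq2I$.
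2. $\|\frac1n\sum_iZ_i\xi_i\|\le\sqrt\epsilon$.
3. $\|Z_i\|,\|X_i\|\le n$ for all $i$, and $\frac1n\sum_i\|Z_i\|\|X_i\|^2=O(p^{3/2})$.
4. $\sup_{w\in W}\|\frac1n\sum_i\nabla g_i(w)-J_0(w)\|\le\lambda/8$.

Item 1 follows from Chebyshev's inequality in Frobenius norm. The moment tensors have at most $p^4$ entries, each with sampling variance $O(1/n)$, and the population bounds are $3$ and $1$. Items 2 and 3 follow from Markov's inequality.

For item 4, each $u^T\nabla g_i(w)v$ has subexponential norm $O(1)$. By item 3, the empirical Jacobian is $O(p^{3/2})$-Lipschitz in $w$, and so is $J_0$. Bernstein's inequality on nets for $u,v,w$ then requires $O(p\lambda^{-2}\log(pR_0/\lambda))$ samples. Our $n$ is large enough because $\epsilon\le c_0\lambda_0^2/R_0^6$ and $\lambda_0\le1$.

**After corruption.** Let $G$ be the set of surviving samples. By item 1, $|F'|\le1$, $|\xi|\le1$ and Cauchy–Schwarz, restricting to $G$ changes the mean noise and every mean Jacobian by $O(\sqrt\epsilon)$. We may thus take $L,s=O(1)$ and $\beta=O(\sqrt\epsilon)$. For small enough $c_0$, we also have $\sup_W\|\bar J-J_0\|\le\lambda/4$.

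It follows that $\|D-D_0\|\le\frac\lambda4\|w-w^*\|\le\frac18\|D_0\|$. This gives (b) and $\|h\|\le\|D\|/\lambda$. Moreover,
$$\|D+\bar Jh\|\le\|D-D_0\|+\tfrac\lambda4\|h\|\le\tfrac14\|D_0\|\le\tfrac27\|D\|.$$
So Assumption 6.1 holds with $\vartheta=2/7$. Theorem 6.4, with $\nu=\epsilon$ and $\eta=\sqrt\epsilon$, gives error $O(\sqrt\epsilon/\lambda)=O(R_0^3\sqrt\epsilon/\lambda_0)$.

**The learner.** First discard every sample with $\|Z_i\|>n$, $\|X_i\|>n$ or $|Y_i|>2$. None of these lies in $G$. At each learner call $\sum_iq_i\le2$, so the objective and its first two derivatives are bounded by $\operatorname{poly}(n)$. Projected gradient descent on $W$ then finds the required approximate critical point in $\operatorname{poly}(n)$ steps. ∎
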